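# Under Convexity Alone, the Current Measurement Is Worth at Most a Factor of Four in Dither-Free Data-Enabled Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-enabled extremum seeking combines a finite record of cost values with the cost measured at the current input. We determine how much the current measurement adds to the record. We consider all continuous, time-invariant algorithms that keep their state in a compact convex set under bounded measurements. Performance is the worst asymptotic optimality gap over all initial states and all admissible costs consistent with the record. If the costs are only known to be convex and continuously differentiable, no such algorithm improves on the best offline decision by more than a factor of 4, or on the best recorded point by more than a factor of $3+2\sqrt2$. This holds for every record and in every dimension, and both constants are attained in dimension one. For compact cost classes, and for the convex class on a semialgebraic feasible set, we also give an exact formula for the optimal performance and show that algorithms with one scalar state come arbitrarily close to it.

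*Keywords:* Extremum seeking, concurrent learning, performance limits, convex optimization.

## 1. INTRODUCTION

Extremum seeking (ES) minimizes an unknown cost by feedback from measurements of its value. Classical schemes obtain their information from a persistent dither, see Krstić and Wang (2000) and Tan et al. (2006). When past experiments are available, it is attractive to remove the dither and rely on the record. One could then also remove the feedback, by computing an input offline and holding it. It is natural to ask how much would be lost by doing so.

Building on the concurrent learning of Chowdhary and Johnson (2010), Poveda et al. (2019) introduced Data-Enabled Extremum Seeking (DEES), whose estimator is driven by recorded and current data together. The method was extended to networks and dynamic plants in Poveda et al. (2021). The analysis in Poveda et al. (2019) uses only that the contribution of the current data to the information matrix is bounded and positive semidefinite, so it does not show what feedback adds. Other ways of reusing measurements or avoiding dither appear in Hunnekens et al. (2014), Weekers et al. (2025) and Aminde et al. (2026). These works analyze particular designs. Guarantees that hold for all costs consistent with given information are the subject of information-based complexity (Traub et al., 1988). They have been developed for parameterized costs by Eising and Cortés (2023), for Lipschitz costs by Bachoc et al. (2021), for convex line search by Orseau and Hutter (2023), and for surrogate minimizers by Bounja et al. (2026). Topological limits of continuous feedback are known for stabilization and safety, see Kvalheim and Koditschek (2022). We are not aware of a result that compares dither-free feedback with offline optimization on the same record.

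In this paper we make that comparison for continuous, time-invariant algorithms of any order whose state remains in a compact convex set under bounded measurements. This class contains the projected DEES algorithm. The criterion is the worst asymptotic optimality gap over all consistent costs and all initial states. For compact or semialgebraic cost classes, we show that the optimal value is a minimax over curves in the space of input–measurement pairs. Vertical lines correspond to offline decisions, and each curve is implemented by a first-order algorithm. We then determine the largest factor by which feedback can improve on an offline decision:

- It is 1 if only a Lipschitz constant is known.
- It is 4 if only convexity and differentiability are known.
- It is infinite for some families of quadratics.

The convex case is the main result. The topological tool is a form of the continuation theorem of Browder (1960). The formula and the sharp constants are the new contributions.

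Section 2 fixes the notation and recalls four known facts. Section 3 contains the results, Section 4 gives examples that attain the bounds, and Section 5 concludes.

## 2. PRELIMINARIES AND NOTATION

We write $\mathbb B$ for the closed unit ball. For a closed convex set $C$, the Euclidean projection is $\mathrm P_C$ and the tangent cone at $\xi$ is $T_C(\xi)$. A solution of an ODE is complete if it is defined on $[0,\infty)$. We use the following facts.

**(F1)** If no connected subset of a compact metric space meets both of two disjoint closed sets, then the space is the disjoint union of two compact sets, one containing each of them (Whyburn, 1958, Ch. I).

**(F2)** If the system $Aa<b$, $Ba\le c$ has no solution $a$, then there are vectors $\theta,\lambda\ge0$, not both zero, with $A^\top\theta+B^\top\lambda=0$ and $b^\top\theta+c^\top\lambda\le0$. This follows from Motzkin's transposition theorem (Schrijver, 1986, Ch. 7).

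**(F3)** Suppose that finitely many triples $(z_i,v_i,g_i)$ satisfy, for some $c>0$,

$$v_i\ge v_j+g_j^\top(z_i-z_j)+c|g_i-g_j|^2\quad\text{for all } i,j. \tag{1}$$

Then some convex $f\in\mathcal C^1(\mathbb R^n)$ has $f(z_i)=v_i$ and $\nabla f(z_i)=g_i$ (Taylor et al., 2017, Thm. 4).

**(F4)** Semialgebraic sets are closed under Boolean operations and projections. Each has finitely many connected components, which are semialgebraic and path connected. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is continuous outside a finite set (van den Dries, 1998).

## 3. DATA-ENABLED EXTREMUM SEEKING WITHOUT DITHER

We wish to minimize an unknown cost $f$ over a set $K\subset\mathbb R^n$. The optimality gap of an input $x$ is

$$e_f(x):=f(x)-\min_K f .$$

The designer has a record $\{(x_k,y_k)\}_{k=1}^{\bar k}$, with $\bar k\ge1$ and $x_k\in K$, ordered so that $y_1=\min_k y_k$. A bound $\eta\ge0$ on the errors in the record is known. A function $f$ is *consistent* if $|f(x_k)-y_k|\le\eta$ for all $k$.

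**Assumption 1.** The set $K$ is compact and convex, and has more than one point. The cost belongs to a known nonempty set $\mathcal F$ of consistent continuous functions on $K$.

Two choices of $\mathcal F$ are of particular interest. The class $\mathcal F_{\rm cvx}$ consists of all consistent functions that are convex and $\mathcal C^1$ on some open convex set containing $K$. The class $\mathcal F_{\rm Lip}$ consists of all consistent $L$-Lipschitz functions, for a given $L$.

Without feedback, the guarantees of the best recorded point and of the best offline decision are

$$R_{\rm rec}:=\sup_{f\in\mathcal F}e_f(x_1),\qquad R_{\rm off}:=\inf_{x\in K}\sup_{f\in\mathcal F}e_f(x).$$

### 3.1 Feedback Structure

Consider closed loops of the form

$$\dot\xi=F(\xi,y),\qquad x=h(\xi),\qquad y=f(x),\qquad \xi\in\Xi\subset\mathbb R^m. \tag{2}$$

The order $m$ is arbitrary, and $(\Xi,F,h)$ may depend in any way on the record and on $\mathcal F$.

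**Definition 2.** The triple $\Sigma=(\Xi,F,h)$ is a *dither-free algorithm* if:

(a) The maps $F:\Xi\times\mathbb R\to\mathbb R^m$ and $h:\Xi\to K$ are continuous.

(b) For each $Y>0$ there is a nonempty compact convex set $\Xi_Y\subset\Xi$ such that $F(\xi,y)\in T_{\Xi_Y}(\xi)$ whenever $\xi\in\Xi_Y$ and $|y|\le Y$.

Its *accuracy* $R(\Sigma)$ is the supremum of $\limsup_{t\to\infty}e_f(x(t))$ over all $f\in\mathcal F$ and all complete solutions of (2). The infimum of $R(\Sigma)$ over all dither-free algorithms is denoted by $R_{\rm on}$. □

Holding a constant input is a dither-free algorithm. Hence $R_{\rm on}\le R_{\rm off}\le R_{\rm rec}$.

**Remark 3.** For a regressor $\phi\in\mathcal C^2$, the projected DEES algorithm of Poveda et al. (2019, Eq. (32)) is

$$\dot{\hat w}=-\alpha\big[M\hat w-b+\kappa(x)\phi(x)(\phi(x)^\top\hat w-y)\big],$$
$$\dot x=\varepsilon\big[-x+\mathrm P_K(x-\nabla\phi(x)^\top\hat w)\big].$$

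Here $\kappa=(1+|\phi|^2)^{-2}$, $M=\sum_k\kappa(x_k)\phi(x_k)\phi(x_k)^\top$ and $b=\sum_k\kappa(x_k)\phi(x_k)y_k$. Sufficient richness of the record means that the least eigenvalue $\sigma$ of $M$ is positive. Since $\kappa|\phi|\le1$, for $|y|\le Y$ we have

$$\hat w^\top\dot{\hat w}\le-\alpha|\hat w|\,(\sigma|\hat w|-|b|-Y).$$

Thus Definition 2 holds with $\Xi_Y=\sigma^{-1}(|b|+Y)\mathbb B\times K$, for every regressor that makes the record sufficiently rich and all $\alpha,\varepsilon>0$. □

### 3.2 Rest Points of the Algorithm

The worst gap that remains possible after observing the value $y$ at the input $x$ is

$$\rho(x,y):=\sup\{e_f(x): f\in\mathcal F,\ f(x)=y\},$$

with $\sup\emptyset:=0$. The *rest set* of an algorithm is

$$Z:=\{(h(\xi),y):\xi\in\Xi,\ y\in\mathbb R,\ F(\xi,y)=0\}.$$

Item (b) of the next lemma is a version of the theorem of Browder (1960). We include its derivation from Brouwer's theorem, in the spirit of Solan and Solan (2023).

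**Lemma 4.** Under Assumption 1, every dither-free algorithm $\Sigma$ satisfies the following:

(a) $\rho\le R(\Sigma)$ on $Z$.

(b) For each $Y>0$, some connected subset of $Z$ meets both $K\times\{-Y\}$ and $K\times\{Y\}$.

(c) $Z$ meets the graph of every continuous function $\varphi:K\to\mathbb R$. □

**Proof:** If $F(\xi,y)=0$ and $f(h(\xi))=y$, then $\xi$ is an equilibrium of (2). This gives (a).

For (b), let $C:=\Xi_Y\times[-Y,Y]$ and $B_\pm:=K\times\{\pm Y\}$. Consider the compact set

$$Z_Y:=\{(h(\xi),y):(\xi,y)\in C,\ F(\xi,y)=0\}\subset Z.$$

If (b) fails, then (F1) splits $Z_Y$ into disjoint compact sets $Z_\pm\supset Z_Y\cap B_\pm$. The sets $A_\pm:=Z_\pm\cup B_\pm$ are disjoint and compact. Hence $\psi:=\operatorname{dist}(\cdot,A_+)-\operatorname{dist}(\cdot,A_-)$ is positive on $A_-$ and negative on $A_+$. It follows that the continuous vector field

$$G(\xi,y):=\big(F(\xi,y),\ \psi(h(\xi),y)\big)$$

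has no zero in $C$ and satisfies $G(\zeta)\in T_C(\zeta)$ for all $\zeta\in C$.

By Brouwer's theorem, $\zeta=\mathrm P_C(\zeta+G(\zeta))$ for some $\zeta\in C$. Then $G(\zeta)^\top v\le0$ for all $v\in T_C(\zeta)$. Taking $v=G(\zeta)$ gives $G(\zeta)=0$, a contradiction.

For (c), take $Y>\max_K|\varphi|$. The function $y-\varphi(x)$ changes sign on the connected set from (b). ■

### 3.3 Optimality of First-Order Algorithms

A *crossing curve* is a continuous map $\gamma=(\gamma_x,\gamma_y):\mathbb R\to K\times\mathbb R$ with $\gamma_y(s)\to\pm\infty$ as $s\to\pm\infty$. To it we associate the algorithm

$$\dot s=y-\gamma_y(s),\qquad x=\gamma_x(s),\qquad s\in\mathbb R. \tag{3}$$

This algorithm slides along the curve until it reaches the graph of the cost.

**Theorem 5.** (Exact Value of Feedback) Under Assumption 1, system (3) is a dither-free algorithm with accuracy $\sup_s\rho(\gamma(s))$. Suppose in addition that one of the following holds:

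(i) $\mathcal F$ is compact in the uniform norm.

(ii) $K$ is semialgebraic and $\mathcal F=\mathcal F_{\rm cvx}$.

Then

$$R_{\rm on}=\inf_\gamma\ \sup_{s\in\mathbb R}\ \rho(\gamma(s)), \tag{4}$$

where the infimum is over all crossing curves. □

Restricting (4) to vertical lines $\gamma(s)=(x,s)$ gives $R_{\rm off}$. The whole benefit of the current measurement is therefore the freedom to bend this line.

**Proof:** *Step 1: The algorithm (3).* Definition 2(b) holds with $\Xi_Y=[-S,S]$, where $\gamma_y(-S)\le-Y$ and $\gamma_y(S)\ge Y$. For $f\in\mathcal F$, the closed loop is $\dot s=g(s)$ with $g:=f\circ\gamma_x-\gamma_y$. Since $sg(s)<0$ for large $|s|$, every solution is bounded. Moreover,

$$\frac{d}{dt}\int_0^{s(t)}g(r)\,dr=g(s(t))^2.$$

So $g(s(t))^2$ is integrable and uniformly continuous, and it tends to zero. At each limit point $s$ we have $f(\gamma_x(s))=\gamma_y(s)$, and hence $e_f(\gamma_x(s))\le\rho(\gamma(s))$. The accuracy is thus at most $\sup_s\rho(\gamma(s))$. Equality follows from Lemma 4(a), since the rest set is $\gamma(\mathbb R)$.

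It remains to show that, for every algorithm $\Sigma$ and every real $\nu>R(\Sigma)$, some crossing curve lies in $\{\rho\le\nu\}$.

*Step 2: Case (i).* The function $\rho$ is upper semicontinuous. Indeed, if $(u_j,f_j(u_j))\to(x,y)$ with $f_j\in\mathcal F$, then along a subsequence $f_j\to f\in\mathcal F$ uniformly, $f(x)=y$, and $e_{f_j}(u_j)\to e_f(x)$.

Hence $\{\rho<\nu\}$ is relatively open in the convex set $K\times\mathbb R$, and its components are path connected. Choose $Y>\sup_{f\in\mathcal F}\max_K|f|$. By Lemma 4, this set contains a path from $K\times\{-Y\}$ to $K\times\{Y\}$. Extend the path by two vertical rays, on which $\rho=0$.

*Step 3: Case (ii).* Values $v_i$ at finitely many points $z_i\in K$ are taken by a function that is convex and $\mathcal C^1$ near $K$ if and only if (1) holds for some vectors $g_i$ and some $c>0$. Sufficiency is (F3). For necessity, take $g_i=\nabla f(z_i)$, so that (1) holds with $c=0$. If equality holds for a pair $(i,j)$, then $z_i$ minimizes $f(z)-g_j^\top z$ over an open set, and so $g_i=g_j$. Thus (1) holds for small $c>0$.

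Now $\rho(x,y)>\nu$ if and only if there are $z\in K$, $v<y-\nu$ and $v_k\in[y_k-\eta,y_k+\eta]$ such that the pairs $(x,y)$, $(z,v)$, $(x_k,v_k)$ can be interpolated in this way. By (F4), the set $\{\rho\le\nu\}$ is semialgebraic.

Apply Lemma 4 with $Y=1,2,\dots$. One of the finitely many components of this set, say $C$, meets both levels $\pm Y$ for infinitely many $Y$. Being connected, it meets every level. By (F4) there is a selection $y\mapsto(u(y),y)\in C$ that is continuous for $|y|\ge Y_0$, for some $Y_0>0$. Joining its two unbounded branches by a path in $C$ gives the required curve. ■

### 3.4 What One Measurement Certifies about a Convex Cost

Let $\mathcal F=\mathcal F_{\rm cvx}$ and $\bar y_k:=y_k+\eta$. Subtracting a constant from all cost values, we assume that $\bar y_1=0$. Then $\bar y_k\ge0$ for all $k$, and $f(x_1)\le0$ for all $f\in\mathcal F$.

The next lemma says that a measurement at $x$ can exclude a low value at $z$ only with the help of recorded data on the far side of $x$.

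**Lemma 6.** Let $\rho(x,y)<\nu$. Suppose that $f\in\mathcal F_{\rm cvx}$ and $z\in K\setminus\{x\}$ satisfy $f(x)\le y$ and $f(z)\le y-\nu$. Then there is $\mu\ge1$ such that $q:=z+\mu(x-z)$ belongs to $K$, and

$$y+(\mu-1)\nu\ge0,\qquad g(q)\le y+(\mu-1)\nu\quad\text{for all } g\in\mathcal F_{\rm cvx}. \qquad\square$$

**Proof:** We have $f(x)<y$, since otherwise $\rho(x,y)\ge e_f(x)\ge\nu$. We claim that no $a\in\mathbb R^n$ satisfies

$$a^\top(x_k-x)<\bar y_k-y\ \ \text{for all } k,\qquad a^\top(z-x)\le-\nu. \tag{5}$$

Suppose that $a$ does, and let $\ell(u):=y+a^\top(u-x)$. For $\delta>0$ define

$$m_\delta(s,t):=\max\{s,t\}+\frac{\max\{0,\delta-|s-t|\}^2}{4\delta}.$$

This function is convex, $\mathcal C^1$, and nondecreasing in each argument. Hence $f_\delta:=m_\delta(f,\ell)$ is convex and $\mathcal C^1$ near $K$. For small $\delta$,

$$f(x_k)\le f_\delta(x_k)\le m_\delta(\bar y_k,\ell(x_k))=\bar y_k,$$
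$$f_\delta(x)=y,\qquad f_\delta(z)\le y-\nu+\delta/4 .$$

Thus $f_\delta\in\mathcal F_{\rm cvx}$ and $\rho(x,y)\ge\nu-\delta/4$. Letting $\delta\to0$ gives a contradiction, which proves the claim.

By (F2) applied to (5), there are $\theta_k,\lambda\ge0$, not all zero, with

$$\sum_k\theta_k(x_k-x)+\lambda(z-x)=0,\qquad \sum_k\theta_k(\bar y_k-y)\le\lambda\nu.$$

Since $z\ne x$, the $\theta_k$ are not all zero, and we may assume that they sum to one. With $\mu:=1+\lambda$ we obtain $q=\sum_k\theta_kx_k\in K$ and

$$0\le\sum_k\theta_k\bar y_k\le y+(\mu-1)\nu.$$

Finally, convexity gives $g(q)\le\sum_k\theta_k\bar y_k$ for every $g\in\mathcal F_{\rm cvx}$. ■

### 3.5 Main Result

We can now bound the benefit of feedback under convexity alone. No semialgebraic assumption is needed.

**Theorem 7.** (Factor of Four) Suppose that Assumption 1 holds with $\mathcal F=\mathcal F_{\rm cvx}$. Then every dither-free algorithm $\Sigma$ satisfies

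$$R(\Sigma)\ge\frac{R_{\rm off}}{4},\qquad R(\Sigma)\ge\frac{R_{\rm rec}}{3+2\sqrt2}. \tag{6}$$

For each inequality there are a record with $n=1$ and $\eta=0$, and an algorithm, for which equality holds with both sides finite and positive. □

**Proof:** The equality cases are given in Sections 4.1 and 4.2. To prove (6), assume that $R(\Sigma)<\infty$ and fix $\nu>R(\Sigma)$. By Lemma 4(a), $\rho<\nu$ on $Z$. With the normalization $\bar y_1=0$, define the *depth* of a cost by $D_f:=-\min_Kf\ge0$. Then $e_f=f+D_f$ and $e_f(x_1)\le D_f$.

*Step 1: Reduction to finite families.* It suffices to prove two statements for each finite nonempty $\mathcal G\subset\mathcal F$, where $D:=\max_{f\in\mathcal G}D_f$:

(A) $D\le(3+2\sqrt2)\nu$.

(B) Some $\bar x\in K$ has $e_f(\bar x)\le4\nu$ for all $f\in\mathcal G$.

Indeed, (A) gives $R_{\rm rec}\le(3+2\sqrt2)\nu$. By (B), the compact sets $\{e_f\le4\nu\}$, $f\in\mathcal F$, have the finite intersection property, so $R_{\rm off}\le4\nu$. We then let $\nu\downarrow R(\Sigma)$.

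If $D\le4\nu$, both statements hold, with $\bar x=x_1$. Otherwise we change the unit of cost so that $D=1$ and $\nu<1/4$. In Steps 2 and 3, $d\in(0,1)$ is any number satisfying

$$\nu<d(1-d). \tag{7}$$

*Step 2: One rest point for all deep costs.* Let $\mathcal G_d:=\{f\in\mathcal G:D_f\ge d\}$. Apply Lemma 4(c) to

$$\varphi:=\max\Big\{\nu-d,\ \max_{f\in\mathcal G_d}f\Big\}$$

to obtain $(x,y)\in Z$ with $y=\varphi(x)$. If $y=f(x)$ for some $f\in\mathcal G_d$, then $\rho(x,y)\ge y+D_f\ge\nu$, which is impossible. Therefore $y=\nu-d$, and $f(x)\le y$ for all $f\in\mathcal G_d$.

Lemma 6 now applies to each $f\in\mathcal G_d$ and each $z\in K\setminus\{x\}$ with $f(z)\le-d$. It gives $\mu$ and $q=z+\mu(x-z)\in K$ such that

$$\mu\ge d/\nu>1,\qquad g(q)\le\mu\nu-d\quad\text{for all } g\in\mathcal F. \tag{8}$$

Take $z$ to be a minimizer of $f$. Since $x=(1-1/\mu)z+q/\mu$, convexity and (8) give

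$$f(x)\le-D_f+\nu+\frac{D_f-d}{\mu}\le-\Big(1-\frac\nu d\Big)D_f,\qquad f\in\mathcal G_d. \tag{9}$$

The outer inequality in (9) is trivial if $x$ itself minimizes $f$.

*Step 3: A two-sided estimate.* Choose $f_*\in\mathcal G$ of depth $1$, with a minimizer $z_*$. By (7) and (9), $f_*(x)<-d$. Choose a line through $x$ and $z_*$ that meets $K$ in more than one point. Its intersection $I$ with $\{u\in K:f_*(u)\le-d\}$ is a compact segment, and it is nondegenerate by continuity of $f_*$.

Applying (8) to any $z\in I\setminus\{x\}$ shows that $K$ extends beyond $x$ along the line. Since $f_*(x)<-d$, so does $I$. Thus $x$ is not an endpoint of $I$.

Choose an affine coordinate on the line in which $z_*=0$ and $I=[-a_-,a_+]$, with $a_\pm\ge0$ and $a_-+a_+=1$. The numbers $p_+:=a_+-x$ and $p_-:=x+a_-$ are positive and sum to one. Applying (8) to the two endpoints of $I$ gives multipliers $\mu_\pm$ and points

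$$q_+=a_+-\mu_+p_+,\qquad q_-=-a_-+\mu_-p_-,$$

which lie on opposite sides of $x$. Let $\theta:=(1-d)/(1-d+\mu_+\nu)$. By convexity,

$$f_*(\theta q_+)\le-(1-\theta)+\theta(\mu_+\nu-d)=-d.$$

Hence $\theta q_+\in I$, and in particular $\theta q_+\ge-a_-$. This reads

$$\mu_+p_+-a_+\le a_-\Big(1+\frac{\mu_+\nu}{1-d}\Big),\qquad\text{that is,}\qquad \frac1{\mu_+}\ge p_+-\frac{a_-\nu}{1-d}.$$

By symmetry, $1/\mu_-\ge p_--a_+\nu/(1-d)$. Adding the two inequalities and recalling (8), we obtain

$$\frac1{\mu_+}+\frac1{\mu_-}\ge1-\frac{\nu}{1-d},\qquad \frac1{\mu_\pm}\le\frac\nu d. \tag{10}$$

*Step 4: Proof of (A).* Suppose that $\nu<3-2\sqrt2$. Then $d=2-\sqrt2$ satisfies (7), because $d(1-d)=3\sqrt2-4>3-2\sqrt2$. By (10),

$$1\le\nu\Big(\frac2d+\frac1{1-d}\Big)=(3+2\sqrt2)\nu<1,$$

a contradiction. Hence $(3+2\sqrt2)\nu\ge1=D$.

*Step 5: Proof of (B).* Take $d=1/2$, which satisfies (7). Now (10) gives $1/\mu_\pm\ge1-4\nu$. Since $x$ lies between $q_+$ and $q_-$, (8) yields

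$$f(x)\le\frac{\nu}{1-4\nu}-\frac12\qquad\text{for all } f\in\mathcal F. \tag{11}$$

Define

$$t:=\frac{1-4\nu}{1-2\nu}\in(0,1),\qquad \bar x:=(1-t)x_1+tx.$$

Since $f(x_1)\le0$, every $f\in\mathcal F$ satisfies $e_f(\bar x)\le D_f+tf(x)$. If $f\in\mathcal G_{1/2}$, then (9) gives

$$e_f(\bar x)\le D_f-t(1-2\nu)D_f=4\nu D_f\le4\nu.$$

If $f\in\mathcal G\setminus\mathcal G_{1/2}$, then $D_f<1/2$, and (11) gives

$$e_f(\bar x)\le\frac12+\frac{3\nu-1/2}{1-2\nu}=\frac{2\nu}{1-2\nu}\le4\nu. \qquad\blacksquare$$

When only a Lipschitz constant is known, feedback gains nothing.

**Proposition 8.** If Assumption 1 holds with $\mathcal F=\mathcal F_{\rm Lip}$, then $R_{\rm on}=R_{\rm off}$. □

**Proof:** The function $\varphi(u):=\min_k(y_k+\eta+L|u-x_k|)$ is $L$-Lipschitz and dominates every member of $\mathcal F$. Given an algorithm $\Sigma$, Lemma 4(c) provides $(x,\varphi(x))\in Z$. For $f\in\mathcal F$, let

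$$g(u):=\max\{f(u),\ \varphi(x)-L|u-x|\}.$$

Then $f\le g\le\varphi$, so $g\in\mathcal F$. Also $g(x)=\varphi(x)$, and for every $z\in K$,

$$g(x)-g(z)=\min\{\varphi(x)-f(z),\ L|x-z|\}\ge f(x)-f(z).$$

Thus $e_f(x)\le e_g(x)\le R(\Sigma)$ for all $f\in\mathcal F$, and so $R_{\rm off}\le R(\Sigma)$. ■

**Remark 9.** The lower bounds use equilibria, which may be unstable, so they concern guarantees for every initial state. Excluding a null set of initial states does not avoid them if solutions are unique and the settling time is uniform. By continuous dependence, a bound $e_f(x(t))\le\nu$ that holds for all $t\ge T$ from a dense set of initial states also holds at every equilibrium.

The bounds do not cover clocks, resets, switching, or oscillators confined to a circle. They also do not contradict Theorem 7 of Poveda et al. (2019). There the regressor is chosen after the cost is fixed, and the record must be sufficiently rich for that regressor. □

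## 4. APPLICATION: THREE SCALAR PROBLEMS

In this section $n=1$ and $\eta=0$.

### 4.1 Feedback Gains a Factor of Four

Let $K=[-2,1]$ and $\mathcal F=\mathcal F_{\rm cvx}$, with the record $f(-2)=2$, $f(-1)=1$, $f(0)=0$. Convexity forces $f(z)=-z$ on $[-2,0]$ and $f(z)\ge-z$ on $[0,1]$.

The offline choice $x=0$ has gap at most $1$. Any $x\le0$ has gap at least $1$ for $f(z)=-z$. Any $x>0$ has arbitrarily large gap for $f(z)=-z+N\max\{z,0\}^2$ as $N\to\infty$. Hence $R_{\rm off}=1$.

Consider the dither-free algorithm

$$\dot x=-x+\mathrm P_{[0,1]}\big(\tfrac14-y\big),\qquad x\in[0,1].$$

The function $f(x)+x$ is convex and nonnegative, and it vanishes at $0$. Let $\bar x>0$ be the largest point of $[0,1]$ at which it is at most $1/4$. The vector field is positive on $[0,\bar x)$ and negative on $(\bar x,1]$, so all solutions converge to $\bar x$.

For $z\le\bar x$ we have $f(z)\ge-\bar x\ge f(\bar x)-1/4$. If $\bar x<z\le1$, then $f(\bar x)=1/4-\bar x$, and convexity gives $f(z)\ge f(\bar x)z/\bar x$. So either $f(z)\ge f(\bar x)$, or

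$$f(\bar x)-f(z)\le\frac{(\bar x-\frac14)(1-\bar x)}{\bar x}=\frac14-\frac{(\bar x-\frac12)^2}{\bar x}\le\frac14 .$$

The accuracy is therefore at most $1/4$. By (6) it equals $R_{\rm off}/4$, and no dither-free algorithm of any order does better.

### 4.2 The Constant for the Best Recorded Point

Let $K=[-2,2]$ and $\mathcal F=\mathcal F_{\rm cvx}$, with the record $f(\pm1)=0$, $f(\pm2)=1$. Every consistent cost satisfies $|z|-1\le f(z)\le0$ on $[-1,1]$, and is nonnegative elsewhere. The costs $m_\delta(z-1,-z-1)$ with $\delta\to0$ show that $R_{\rm rec}=1$.

Let $z\in[-1,1]$ minimize $f$. Convexity gives $f(0)\le f(z)/(1+|z|)$, so

$$e_f(0)\le\frac{|z|(1-|z|)}{1+|z|}=3-(1+|z|)-\frac{2}{1+|z|}\le3-2\sqrt2 .$$

The constant input $x=0$ thus attains the second bound in (6).

### 4.3 Quadratic Costs with a Rank-Deficient Record

Poveda et al. (2019) consider $f(x)=(x-2)^2$ on $K=[1,4]$, with $\phi(x)=[x^2,x,1]^\top$. Their simulation fails to reach the minimizer with a record of rank less than three. Take the rank-two record $f(1)=1$, $f(4)=4$, and suppose the cost is known to be a quadratic with leading coefficient in $[1/2,2]$. Then $\mathcal F$ consists of the functions

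$$f_a(x)=x+a(x-1)(x-4),\qquad a\in[1/2,2].$$

Their minimizers $x_a^*=5/2-1/(2a)$ fill $\Xi:=[3/2,9/4]$, so $R_{\rm off}>0$. Consider

$$\dot x=-x+\mathrm P_\Xi\Big(x+\frac{4-x^2}{5-2x}-y\Big),\qquad x\in\Xi.$$

For $y=f_a(x)$,

$$\frac{4-x^2}{5-2x}-y=\Big(a-\frac1{5-2x}\Big)(x-1)(4-x),$$

which has the sign of $x_a^*-x$. All solutions converge to $x_a^*$, and $R_{\rm on}=0$. With this much prior knowledge, the current measurement fully replaces the missing recorded point.

## 5. CONCLUSION

We compared offline optimization with continuous, time-invariant feedback that keeps its state in a compact convex set, using the same record and the worst asymptotic gap as the criterion. For compact cost classes, and for convex costs on semialgebraic sets, the optimal accuracy is a minimax over curves and is approached by first-order algorithms. The largest gain from feedback is a factor of one under a Lipschitz bound alone and four under convexity alone. A larger gain requires further knowledge of the cost or an algorithm outside this class. It remains open whether the constant four is sharp for full-dimensional feasible sets with $n\ge2$, and how formula (4) changes when a uniform settling time is required.
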